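\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\newcommand{\lsr}{{\check\rho}}
\newcommand{\re}{{\mathbb R}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{On cones that make the joint spectral subradius continuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint spectral subradius can be discontinuous at a set of matrices with an invariant proper cone $K$. We ask for which $K$ it becomes continuous once the perturbed matrices must also leave $K$ invariant. The sets are compact and are compared in the Hausdorff metric.

We show that a semialgebraic cone has this property if and only if it is polyhedral.

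For general cones, polyhedrality is not necessary. Continuity holds whenever, for all small $\eps$, a base of $K$ can be approximated within $\eps$ by a polytope whose number of facets is at most a small power of $\log(1/\eps)$, depending on the dimension. In dimension three every power below $1$ suffices, and the power $1$ does not. In particular, the property holds for some cones with a strictly convex $C^1$ base, and it is not preserved by Cartesian products.
\end{abstract}

\section{Introduction}

Much of the theory of nonnegative matrices remains true when the orthant is replaced by a \emph{proper cone} $K\subset\re^n$, that is, a closed, convex and pointed cone with interior points. We write $\pi(K)$ for the set of matrices $A$ with $AK\subset K$. In the basic theorems on such matrices the shape of $K$ plays no role. This note concerns a property for which the shape is decisive, the continuity of the following quantity, due to Gurvits \cite{gurvits}.

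\begin{definition}
Let $\Sigma\subset\re^{n\times n}$ be nonempty and compact, and let $\Sigma^t$ be the set of its products of length $t$. The \emph{joint spectral subradius} of $\Sigma$ is
\[
\lsr(\Sigma)=\lim_{t\to\infty}\lsr_t(\Sigma),\qquad\text{where}\quad
\lsr_t(\Sigma)=\min_{A\in\Sigma^t}\|A\|^{1/t}.
\]
\end{definition}

The subradius is upper semicontinuous in the Hausdorff metric, but not continuous. Jungers \cite{jungers} proved that it is continuous at every compact set with an invariant \emph{embedded pair} of cones in the sense of \cite{pjb}: besides $K$, the set preserves a nonzero closed convex cone contained in $\{0\}\cup\inter K$. Bochi and Morris \cite{bm} then characterized its points of continuity among compact sets of invertible matrices, in terms of domination.

Both papers contain a pair of nonnegative matrices at which the subradius is discontinuous, so one invariant cone is not enough. In both examples, however, the perturbed matrices have a negative entry; see also \cite[Section 3.3]{gm}. This is unavoidable, because a nonnegative matrix close to a nonnegative matrix $A$ is entrywise at least $(1-\eps)A$. When the invariance of a cone is part of a model, the relevant perturbations are those that respect it. This leads to the following notion, which we have not found in the literature.

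\begin{definition}
A proper cone $K$ is a \emph{cone of continuity} if the restriction of $\lsr$ to the nonempty compact subsets of $\pi(K)$ is continuous in the Hausdorff metric.
\end{definition}

Which cones are cones of continuity? The remark above suggests the polyhedral ones. So does the theorem of Gale, Klee and Rockafellar \cite{gkr} that polytopes are the only convex bodies on which all convex functions are upper semicontinuous. We show that this guess is right for semialgebraic cones and wrong in general.

Let $N(\eps)$ be the number of facets needed to approximate a base of $K$ within $\eps$. In Section \ref{sec-cont} we prove that $K$ is a cone of continuity if $N(\eps)$ grows slowly enough. In dimension three it suffices that
\[
N(\eps)=O\left(\frac{\log(1/\eps)}{(\log\log(1/\eps))^{36}}\right).
\]
The matrices may be singular, and need neither a second cone nor domination. In Section \ref{sec-disc} we prove that continuity fails if the support function of the base, along some segment, needs at least $c\log(1/\eps)$ affine pieces at every small precision $\eps$. This settles the semialgebraic case. We also show that the bound displayed above cannot be relaxed to $O(\log(1/\eps))$.

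The two criteria do not classify all cones. A power of $\log\log(1/\eps)$ separates them in dimension three, the gap is larger in higher dimension, and cones for which $N$ grows irregularly may satisfy neither. Also, our general discontinuity results use infinite compact sets. Proposition \ref{prop-dini} gives their meaning for finite sets, but they make no claim about sets of a fixed cardinality.

\section{Continuity for nearly polyhedral cones}\label{sec-cont}

Some assumption on the cone is needed. One sees this by applying the semidefinite lifting of \cite{bn} to the example in \cite{jungers}.

\begin{ex}
Let
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
B_k=\begin{pmatrix}0&0\\-1/k&1\end{pmatrix},\qquad B=\lim_{k\to\infty}B_k.
\]
Then $(B_kA^k)^2=0$, whereas $\lsr(\{A,B\})=1$. Replace each matrix $M$ by the map $X\mapsto MXM^T$ on symmetric matrices. This squares the subradius, and all the new maps preserve the cone of $2\times2$ positive semidefinite matrices. Hence that cone is not a cone of continuity.
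\end{ex}

From now on $K\subset\re^n$ is a proper cone and $n\ge3$. We write $(x,y)$ and $|x|$ for the Euclidean scalar product and norm, $K^*$ for the dual cone, and $x\le_K y$ if $y-x\in K$. We fix $g\in\inter K^*$, the \emph{base} $\Omega=\{x\in K:(g,x)=1\}$, and a point $u\in\Omega\cap\inter K$. The letter $C$ denotes positive constants that depend only on these data and may change from line to line.

Every $z\in\inter K$ defines a norm
\[
\|x\|_z=\min\{\lambda\ge0:-\lambda z\le_K x\le_K\lambda z\}.
\]
If $A\in\pi(K)$ and $Az\le_K z'$, with $z,z'\in\inter K$, then
\begin{equation}\label{eq-contract}
\|Ax\|_{z'}\le\|x\|_z\qquad\text{for all }x.
\end{equation}
Matrices carry the operator norm of $\|\cdot\|_u$. Thus, for $A\in\pi(K)$, the inequality $\|A\|\le\sigma$ means that $Au\le_K\sigma u$.

Cones of continuity are exactly those for which the length of the products needed to approximate the subradius can be bounded in advance.

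\begin{proposition}\label{prop-dini}
$K$ is a cone of continuity if and only if $\lsr_{2^k}(\Sigma)\to\lsr(\Sigma)$ uniformly over all finite sets $\Sigma\subset\pi(K)$ of matrices of norm at most $1$.
\end{proposition}

\begin{proof}
The nonempty compact subsets of $\{A\in\pi(K):\|A\|\le1\}$ form a compact metric space, in which the finite sets are dense. On this space the functions $\lsr_{2^k}$ are continuous and decrease to $\lsr$. If $\lsr$ is continuous, the convergence is uniform by Dini's theorem. Conversely, uniform convergence on the finite sets makes the sequence uniformly Cauchy on the whole space, so its limit is continuous there. The bound on the norms is removed by scaling.
\end{proof}

\begin{definition}
$N(\eps)$ is the least number of facets of a polytope in the hyperplane $(g,x)=1$ that contains $\Omega$ and is within Hausdorff distance $\eps$ of it.
\end{definition}

The containment is only a convenience. For small $\eps$, a polytope within $\eps$ of $\Omega$ contains $\Omega$ after a dilation about $u$ by a factor $1+O(\eps)$.

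\begin{theorem}\label{thm-cont}
Let $\nu=1$ if $n=3$, and $\nu=n-1$ if $n>3$. If
\begin{equation}\label{eq-hyp}
N(e^{-L})^{\nu}=O\left(\frac{L}{(\log L)^{4n^2}}\right)\qquad\text{as }L\to\infty,
\end{equation}
then $K$ is a cone of continuity. In particular, every polyhedral cone is one.
\end{theorem}

We have not optimized the exponent $4n^2$. The plan is to delete half of the factors of a long product without much increase in its growth rate. We attach to each intermediate time a basis from a small family, and we only delete segments that begin and end with the same basis. The first lemma provides the bases. Its main step is orthogonalization with pivoting, as in \cite{bg}.

\begin{lemma}\label{lem-bases}
For every $\sigma\in(0,1]$ there is a family of at most $2N(\sigma/C)^\nu$ orthonormal bases with the following property. If $\sigma u\le_K z\le_K2u$, then some basis $(b_1,\dots,b_n)$ of the family satisfies
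\begin{equation}\label{eq-basis}
|(b_j,x)|\,\|b_j\|_z\le C\|x\|_z\qquad\text{for all }x\in\re^n\text{ and all }j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ contain the ball of radius $r_0>0$ about $u$ in its hyperplane. Let $P\supset K$ be the cone over a polytope that realizes $N=N(r_0\sigma/4)$. Then
\[
y+\tfrac{\sigma}{4}(g,y)u\in K\qquad\text{for all }y\in P.
\]
Let $\|\cdot\|'_z$ be the norm defined by $z$ and the cone $P$. If $z\pm x\in P$, then $(g,z\pm x)\le2(g,z)\le4$. Hence $z\pm x+\sigma u\in K$, and so $2z\pm x\in K$. This shows that
\[
\|x\|'_z\le\|x\|_z\le2\|x\|'_z,
\]
and it is enough to prove (\ref{eq-basis}) for $\|\cdot\|'_z$. If $f_1,\dots,f_N$ are the inner unit normals of the facets of $P$, then
\[
\|x\|'_z=\max_i|(w_i,x)|,\qquad w_i=f_i/(f_i,z).
\]

The vectors $w_i$ span $\re^n$. For $j=1,\dots,n$, choose $w_{i_j}$ at maximal distance $\beta_j$ from the span of $b_1,\dots,b_{j-1}$, and let $b_j$ be its normalized component orthogonal to that span. Then $|(w_i,b_j)|\le\beta_j$ for all $i$, that is, $\|b_j\|'_z\le\beta_j$. Expanding $(w_{i_j},x)$ in the basis gives
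\[
\beta_j|(b_j,x)|\le\|x\|'_z+\sum_{h<j}\beta_h|(b_h,x)|.
\]
By induction the left side is at most $2^{j-1}\|x\|'_z$, which proves (\ref{eq-basis}). Up to the irrelevant sign of $b_n$, the basis is determined by $i_1,\dots,i_{n-1}$. So $N^{n-1}$ bases suffice.

For $n=3$ we keep $b_1=f_{i_1}$ and choose the other vectors differently. Let $\delta=(b_1,z)=\min_i(f_i,z)$. The ball of radius $\delta$ about $z$ lies in $P$, so $z-\delta b_1$ belongs to the facet with normal $b_1$. Write
\[
z-\delta b_1=\mu v+\mu'v',\qquad\mu\ge\mu'\ge0,
\]
where $v,v'$ are the unit generators of this facet. Take $b_2=v$ and $b_3=b_1\times b_2$. There are at most $2N$ such bases.

Since $2z-\mu v=(z+\delta b_1)+\mu'v'\in P$, we have $\mu\|v\|'_z\le2$. Also $\delta\|v\|'_z\le1$ and $|z|\le2\mu+\delta$, so $|z|\,\|v\|'_z\le5$. On the other hand,
\[
|(v,x)|\le C\|x\|_u\le C\|z\|_u\|x\|_z\le C|z|\,\|x\|'_z.
\]
This gives (\ref{eq-basis}) for $j=2$. The case $j=1$ was proved above, and the case $j=3$ follows from $(b_3,x)b_3=x-(b_1,x)b_1-(b_2,x)b_2$.
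\end{proof}

The segments to be deleted will be selected by vector balancing. The next proof is the linear dependence argument of B\'ar\'any and Grinberg \cite{barany}, with contractions inserted between the steps.

\begin{lemma}\label{lem-balance}
Let $\Pi_1,\dots,\Pi_q$ be linear operators of norm at most $1$ and rank at most $r$ on a real normed space. Let $v_1,\dots,v_q$ be vectors of norm at most $\eta$, and let $p\in[0,1]$. There are $\chi_1,\dots,\chi_q\in\{0,1\}$ such that the vectors
\[
\psi_0=0,\qquad\psi_i=\Pi_i\bigl(\psi_{i-1}+(\chi_i-p)v_i\bigr)
\]
all have norm at most $r\eta$.
\end{lemma}

\begin{proof}
Put $v_{i,h}=\Pi_i\cdots\Pi_hv_h$, so that $\psi_i=\sum_{h\le i}(\chi_h-p)v_{i,h}$. We construct $\xi^i\in[0,1]^i$, with at most $r$ coordinates in $(0,1)$, such that
\[
\sum_{h\le i}(\xi^i_h-p)v_{i,h}=0.
\]
Given $\xi^{i-1}$, append the coordinate $p$. The equation for $i$ then follows by applying $\Pi_i$ to the equation for $i-1$. As long as more than $r$ coordinates lie in $(0,1)$, the corresponding vectors $v_{i,h}$ are linearly dependent. We move these coordinates along a dependence until one of them reaches $0$ or $1$. A coordinate equal to $0$ or $1$ is never changed again.

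Obtain $\chi$ by rounding the remaining fractional coordinates of $\xi^q$. Then $\psi_i=\sum_{h\le i}(\chi_h-\xi^i_h)v_{i,h}$, and this sum has at most $r$ nonzero terms.
\end{proof}

The third lemma is the core of the proof. It concerns products in the min-plus algebra. The idea of imitating a long min-plus product by a shorter one with nearly proportional weights appears in the work of Colcombet and Daviaud \cite{cd}, which was applied to the tropical subradius in \cite{dgm}. Our argument is different, because the deletions must respect labels whose number is almost as large as the length. We write $a^+=\max(a,0)$.

\begin{lemma}\label{lem-half}
There is a constant $C_n$, depending only on $n$, with the following property. Let $m\ge2$, $D>0$ and $0<\eta\le1/(12(n+2))$. Let $d_0,\dots,d_m\in[0,D]^n$, with $d_0=(0,\dots,0)$ and $d_m=(D,\dots,D)$. Suppose that each of the times $0,\dots,m$ carries one of $F$ labels, where
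\begin{equation}\label{eq-labels}
C_nF\,\bigl(\log(m/\eta)\bigr)^{n(n-1)/2}\le\eta^{n^2+2}m.
\end{equation}
Then there are times $1\le t_1<\dots<t_l\le m$, with $1\le l\le m/2$, such that $t_i$ and $t_{i+1}-1$ have the same label for all $i<l$, and
\begin{equation}\label{eq-cost}
\sum_{i=1}^l\bigl(d_{t_i}(j_i)-d_{t_i-1}(j_{i-1})\bigr)^+\ge\Bigl(\frac12-3(n+2)\eta\Bigr)D
\end{equation}
for all $j_0,\dots,j_l\in\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Rescale so that $D=\lceil m/\eta\rceil$, and replace every $d_t(j)$ by its integer part. This changes the sum in (\ref{eq-cost}) by at most $m\le\eta D$. Set
\[
\kappa=(n+1)\eta,\qquad p=\tfrac12-\kappa-\eta,\qquad\theta=p-\kappa-\eta.
\]
Then $\theta-\kappa=\frac12-(3n+5)\eta\ge\frac14$. It suffices to obtain the lower bound $(\theta-\kappa)D$ for the integer data.

\medskip\noindent\emph{Colors.} The color of a time $t$ consists of:
\begin{itemize}
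\item its label, the integer $\lfloor t/(\eta m)\rfloor$, and the integers $\lfloor d_t(j)/(\eta D)\rfloor$;
\item the signs of all the differences $d_t(j')-d_t(j)$;
\item for each positive difference $y=d_t(j')-d_t(j)$, the largest integer power $Y$ of $1+\eta$ with $Y\le y$, and the residue of $\lfloor5d_t(j)/Y\rfloor$ modulo $\lceil10/\eta\rceil+1$.
\end{itemize}
A positive difference lies in $[1,D]$. So each unordered pair $\{j,j'\}$ contributes $O(\eta^{-2}\log D)$ possibilities, while the first item contributes at most $F(2/\eta)^{n+1}$. By (\ref{eq-labels}), with $C_n$ large enough, there are at most $\eta m$ colors.

Let $s\le t$ have the same color, and put $\Delta_j=d_t(j)-d_s(j)$. Then, for all $j,j'$:
\begin{enumerate}
\item[(a)] $t-s\le\eta m$ and $|\Delta_j|\le\eta D$;
\item[(b)] $|\Delta_j-\Delta_{j'}|\le\eta|d_t(j)-d_t(j')|$;
\item[(c)] the number $y=d_s(j')-d_s(j)$ satisfies $y\le\eta|\Delta_j|$ or $y\ge5|\Delta_j|$.
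\end{enumerate}
Property (a) is immediate. For (b), the difference between the two coordinates either vanishes at both times, or has the same sign and has modulus in the same interval $[Y,(1+\eta)Y)$. For (c) we may assume $y>0$. If the integers $\lfloor5d_s(j)/Y\rfloor$ and $\lfloor5d_t(j)/Y\rfloor$ are equal, then $5|\Delta_j|\le Y\le y$. Otherwise they differ by at least $\lceil10/\eta\rceil+1$, and then $\eta|\Delta_j|\ge2Y\ge y$.

\medskip\noindent\emph{Loops.} Call the passage from time $t-1$ to time $t$ \emph{step $t$}. Let $s_1=0$, let $e_i$ be the last time with the color of $s_i$, and let $s_{i+1}=e_i+1$. Stop when $e_q=m$. The times $s_i$ have distinct colors, so $q\le\eta m$. The $i$th \emph{loop} consists of the steps $s_i+1,\dots,e_i$, and may be empty. We keep the $q-1$ steps that lie between loops. Each loop will be either kept or deleted entirely, and $t_1,\dots,t_l$ will be the kept steps. The condition on the labels then holds automatically.

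\medskip\noindent\emph{Choice of the loops.} Consider the space of pairs $(\psi,\ell)$, where $\psi$ is a Lipschitz function on $[0,D]$ and $\ell\in\re$, with the norm
\[
\max\{\operatorname{Lip}\psi,\ \sup|\psi|/D,\ |\ell|/m\}.
\]
Let $\Pi_i$ leave $\ell$ unchanged and replace $\psi$ by its interpolant at the nodes $d_{e_i}(1),\dots,d_{e_i}(n)$. The interpolant is affine between consecutive nodes and constant beyond the extreme ones. This operator has norm at most $1$ and rank at most $n+1$.

Let $v_i$ be the interpolant that takes the value $(d_{e_i}(j)-d_{s_i}(j))^+$ at the node $d_{e_i}(j)$. By (b) it is well defined, and by (a) and (b) the pair $(v_i,e_i-s_i)$ has norm at most $\eta$. Lemma \ref{lem-balance} gives numbers $\chi_i$ and pairs $(\psi_i,\ell_i)$ of norm at most $\kappa$. Keep the $i$th loop if and only if $\chi_i=1$. The number of kept steps is
\[
l\le q+p\sum_i(e_i-s_i)+\ell_q\le(\eta+p+\kappa)m=m/2.
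\]

\medskip\noindent\emph{The lower bound.} Put $\phi_i(x)=\theta x+\psi_i(x)$. All slopes of $\phi_i$ lie in $[\frac14,p-\eta]$. In particular,
\begin{equation}\label{eq-mono}
\phi_i(a)+(b-a)^+\ge\phi_i(b)\qquad\text{for all }a,b\in[0,D].
\end{equation}
Restrict the sum in (\ref{eq-cost}) to the kept steps up to time $t$, and let $c_t(j)$ be its minimum over the sequences of indices that end with $j$. An empty sum is zero. We prove by induction on $i$ that
\begin{equation}\label{eq-ind}
c_{e_i}(j)\ge\phi_i(d_{e_i}(j))\qquad\text{for all }j.
\end{equation}

Write $s=s_i$, $t=e_i$ and $\phi=\phi_{i-1}$. We have $c_s(j)\ge\phi(d_s(j))$ for all $j$. Indeed, for $i=1$ both sides vanish, and for $i>1$ this follows from the induction hypothesis and (\ref{eq-mono}), since step $s$ is kept. Now fix $j$, and put $b=d_t(j)$ and $\Delta=b-d_s(j)$. As $b$ is a node of $\Pi_i$,
\[
\phi_i(b)=\phi(b)+(\chi_i-p)\Delta^+.
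\]

If the loop is deleted, then $c_t(j)=c_s(j)\ge\phi(b-\Delta)\ge\phi(b)-p\Delta^+$, as required.

If the loop is kept, the subadditivity of the positive part gives $c_t(j)\ge\phi(a)+(b-a)^+$, where $a=d_s(j')$ for some $j'$. So we must check that
\[
\phi(a)+(b-a)^+-\phi(b)\ge(1-p)\Delta^+.
\]
For $\Delta\le0$ this is (\ref{eq-mono}). For $\Delta>0$, property (c) leaves two cases. If $b-a\ge(1-\eta)\Delta$, the left side is at least $(1-p+\eta)(1-\eta)\Delta\ge(1-p)\Delta$. If $a-b\ge4\Delta$, it is at least $(a-b)/4\ge\Delta$. This proves (\ref{eq-ind}).

For $i=q$ we obtain $c_m(j)\ge\phi_q(D)\ge(\theta-\kappa)D$ for all $j$. This is the desired bound, and it also shows that $l\ge1$.
\end{proof}

It remains to combine the lemmas.

\begin{proof}[Proof of Theorem \ref{thm-cont}]
Let $\Sigma\subset\pi(K)$ be a finite set of matrices of norm at most $1$. We show that
\begin{equation}\label{eq-dyadic}
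\lsr_{2^{k-1}}(\Sigma)\le\lsr_{2^k}(\Sigma)+C/k^2
\end{equation}
for all $k\ge k_0$, where $C$ and $k_0$ do not depend on $\Sigma$. Summing over $k$ and applying Proposition \ref{prop-dini} then proves the theorem.

Let $T=2^k$, and let $\lambda$ be the power of two with $k^2\le\lambda<2k^2$. Put
\[
\eta=1/\lambda,\qquad m=\eta T,\qquad\tau=\max\{\lsr_T(\Sigma),\eta\},\qquad\sigma=\tau^T.
\]
If $\tau=1$ there is nothing to prove. Otherwise $D=\log(1/\sigma)$ lies in $(0,T\log\lambda]$. Choose $B_1,\dots,B_m\in\Sigma^\lambda$ with $\|B_m\cdots B_1\|\le\sigma$, and set
\[
z_t=B_t\cdots B_1u+\sigma u\qquad(0\le t\le m).
\]
Since $B_tu\le_Ku$, we have
\[
B_tz_{t-1}\le_Kz_t,\qquad\sigma u\le_Kz_t\le_K2u,\qquad u\le_Kz_0,\qquad z_m\le_K2\sigma u.
\]

Label the time $t$ by a basis $(b_{t,1},\dots,b_{t,n})$ that Lemma \ref{lem-bases} provides for $z_t$. The numbers $\log\|b_{t,j}\|_{z_t}$ lie in $[-C,D+C]$. They are within $C$ of $0$ for $t=0$, and within $C$ of $D$ for $t=m$. We can therefore choose $d_t(j)\in[0,D]$ within $C$ of them, with $d_0(j)=0$ and $d_m(j)=D$.

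By (\ref{eq-basis}) and (\ref{eq-contract}), the entries of $B_t$ in the bases at times $t-1$ and $t$ satisfy
\[
|(b_{t,j},B_tb_{t-1,j'})|\le C\,\frac{\|b_{t-1,j'}\|_{z_{t-1}}}{\|b_{t,j}\|_{z_t}}.
\]
They are also at most $C$, because $\|B_t\|\le1$. Hence
\begin{equation}\label{eq-entries}
|(b_{t,j},B_tb_{t-1,j'})|\le C\exp\Bigl(-\bigl(d_t(j)-d_{t-1}(j')\bigr)^+\Bigr).
\end{equation}

Apply (\ref{eq-hyp}) with $L=2T\log\lambda$. For large $k$, the number of labels is
\[
F\le2N(e^{-L})^\nu\le CT(\log k)/k^{4n^2}.
\]
Condition (\ref{eq-labels}) holds as soon as $CFk^{\omega}\le T$, where
\[
\omega=n(n-1)/2+2(n^2+3)\le3n^2.
\]
So Lemma \ref{lem-half} applies for all $k\ge k_0$, with $k_0$ independent of $\Sigma$.

Consider the product $B_{t_l}\cdots B_{t_1}$. The bases at times $t_i$ and $t_{i+1}-1$ coincide, so it can be computed by multiplying the matrices whose entries are estimated in (\ref{eq-entries}). Each entry of the result is a sum of $n^{l-1}$ terms, and (\ref{eq-cost}) bounds each term. This gives
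\[
\|B_{t_l}\cdots B_{t_1}\|\le C^m\sigma^{1/2-3(n+2)\eta}.
\]
The product has length $l\lambda\le T/2$. Completing it to length $T/2$ with arbitrary matrices of $\Sigma$ does not increase its norm. Since $\tau^{1-a}\le\tau+a$ for $a\in[0,1]$, we conclude that
\[
\lsr_{T/2}(\Sigma)\le C^{2\eta}\tau^{1-6(n+2)\eta}\le\tau+C\eta.
\]
This implies (\ref{eq-dyadic}).
\end{proof}

Condition (\ref{eq-hyp}) does not force the base to have any edge or any corner.

\begin{cor}\label{cor-smooth}
There is a cone of continuity in $\re^3$ whose base is strictly convex and has a $C^1$ boundary.
\end{cor}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent fair bits, and let $I\ge1$ be an independent random integer with $\mathbb P(I=i)$ proportional to $\exp(-8^i)$. Fix a dense sequence $(\theta_i)$ in $[0,\pi]$, and put
\[
\Theta=\theta_I+\sum_{j\ge1}\xi_j\exp(-8^j),\qquad h(y)=\mathbb E\,|y_1\cos\Theta+y_2\sin\Theta|.
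\]
Take as a base the planar convex body with support function $h$. The law of $\Theta$ has no atoms, so $h$ is differentiable away from the origin and the body is strictly convex. The law has full support modulo $\pi$, so $h(y+y')<h(y)+h(y')$ for linearly independent $y,y'$. Thus no boundary point has two independent normals, and the boundary is $C^1$.

Now truncate the series after $J$ terms and discard the event $I>J$. On the unit circle this changes $h$ by $O(\exp(-8^J))$. The result is the support function of a sum of at most $J2^J$ segments, which is a polygon with at most $2J2^J$ edges. Hence $N(e^{-L})=O(L^{1/3}\log L)$, and Theorem \ref{thm-cont} applies.
\end{proof}

\section{Discontinuity and sharpness}\label{sec-disc}

The discontinuities in \cite{jungers,bm} are produced by an invertible matrix, a shear or a small rotation, whose powers carry one direction to another. For the semidefinite cone such a matrix acts as an automorphism and moves points along the boundary. A general cone may have no automorphisms besides the scalings, so we use matrices of rank at most two instead.

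Our criterion is a lower bound on polyhedral approximation along a segment of directions. For $a,b\in\re^n$, let
\[
H(s)=\max_{x\in\Omega}(a+sb,x),\qquad0\le s\le1.
\]
Let $N_H(\eps)$ be the least number of points $x_i\in\Omega$ such that $\max_i(a+sb,x_i)\ge H(s)-\eps$ for all $s\in[0,1]$.

\begin{theorem}\label{thm-disc}
Suppose that, for some $a,b$ and some $c>0$, we have $N_H(e^{-L})\ge cL$ for all large $L$. Then $K$ is not a cone of continuity. More precisely, some compact set $\Sigma\subset\pi(K)$ with $\lsr(\Sigma)>0$ is a limit of compact subsets of $\pi(K)$ that have a zero product.
\end{theorem}

We isolate the construction in a lemma, since it will be used twice.

\begin{definition}
Let $\Omega^*=\{f\in K^*:(f,u)=1\}$, and fix $x_0\in\Omega$ and $f_*\in\Omega^*$. A \emph{chain} of length $t\ge0$ is a sequence of pairs $[f_1,x_1],\dots,[f_t,x_t]$ in $\Omega^*\times\Omega$. Its \emph{defect} is $\max_{0\le i\le t}(f_{i+1},x_i)$, where $f_{t+1}=f_*$.
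\end{definition}

\begin{lemma}\label{lem-chain}
Let $R\subset\Omega^*\times\Omega$ be nonempty and compact. Suppose that
\begin{enumerate}
\item[(i)] for some $\gamma>0$, every chain of length $t\ge0$ in $R$ has defect at least $\gamma^{t+1}$;
\item[(ii)] every neighborhood of $R$ in $\Omega^*\times\Omega$ contains a chain of defect zero.
\end{enumerate}
Then the conclusion of Theorem \ref{thm-disc} holds.
\end{lemma}

\begin{proof}
The matrices
\[
A[f,x]=xg^T+uf^T,\qquad B=x_0f_*^T
\]
belong to $\pi(K)$. Let $\Sigma$ consist of $B$ and of the matrices $A[f,x]$ with $[f,x]\in R$. For $y\in\Omega$ we have $A[f,x]y=x+(f,y)u$, and in particular $A[f,x]u\ge_Ku$. For a chain, put $A_i=A[f_i,x_i]$. By induction,
\[
A_t\cdots A_1x_0\ge_Kx_t+\sum_{i=0}^{t-1}(f_{i+1},x_i)\,u.
\]
If the chain is in $R$, then (i) gives $(f_*,A_t\cdots A_1x_0)\ge\gamma^{t+1}$.

Any $W\in\Sigma^t$ can be written as $W_qB\cdots BW_0$, where the $W_i$ are possibly empty products of matrices $A[f,x]$, of total length $t-q$. Therefore
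\[
(f_*,Wx_0)=\prod_{i=0}^q(f_*,W_ix_0)\ge\gamma^{t+1},
\]
and $\lsr(\Sigma)\ge\gamma$.

For a chain of defect zero, we have $A_t\cdots A_1x_0=x_t$ and $Bx_t=0$, so that $BA_t\cdots A_1B=0$. By (ii), the set $\Sigma\cup\{A_1,\dots,A_t\}$ can be taken arbitrarily close to $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-disc}]
The vector $w(s)=H(s)g-a-sb$ belongs to $K^*$. If it vanished for some $s$, then a maximizer and a minimizer of $(b,\cdot)$ on $\Omega$ would show that $N_H\le2$. So $(w(s),u)>0$, and $f(s)=w(s)/(w(s),u)$ is a continuous curve in $\Omega^*$. Let
\[
R=\{[f(s),x]:0\le s\le1,\ x\in\Omega,\ (f(s),x)=0\}.
\]
Take $f_*=f(1)$, and choose $x_0\in\Omega$ with $(f(0),x_0)=0$.

Consider a chain $[f(s_1),x_1],\dots,[f(s_t),x_t]$ in $R$ with defect $\delta$. Put $s_0=0$, $s_{t+1}=1$ and $M=\max_s(w(s),u)$. For $0\le i\le t$, the convex function
\[
s\mapsto(w(s),x_i)=H(s)-(a+sb,x_i)
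\]
vanishes at $s_i$ and is at most $M\delta$ at $s_{i+1}$. Hence it is at most $M\delta$ between these two points. These intervals cover $[0,1]$, so $N_H(\eps)\le t+1$ for all positive $\eps\ge M\delta$. By hypothesis there is a constant $L_0$ such that $N_H(e^{-L_0(t+1)})>t+1$ for all $t\ge0$. Thus $M\delta>e^{-L_0(t+1)}$, which gives (i).

For (ii), choose $x_i\in\Omega$ with $(f(i/k),x_i)=0$ for $1\le i\le k$. The pairs $[f((i-1)/k),x_i]$ form a chain of defect zero. By the uniform continuity of $f$, this chain lies in any given neighborhood of $R$ when $k$ is large.
\end{proof}

\begin{cor}\label{cor-semialg}
A semialgebraic proper cone is a cone of continuity if and only if it is polyhedral. A proper cone of dimension $n\ge3$ whose base has a $C^2$ boundary is never a cone of continuity.
\end{cor}

\begin{proof}
Polyhedral cones of dimension $n\ge3$ are covered by Theorem \ref{thm-cont}. A proper cone of smaller dimension is isomorphic to an orthant, and this case reduces to $\re^3_+$ by bordering the matrices with zeros.

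Let $h(y)=\max_{x\in\Omega}(y,x)$. Suppose first that $h$ is $C^2$ near some point, with a nonzero Hessian there. Then $a$ and $b$ can be chosen so that $H''$ is bounded below by a positive constant on $[0,1]$. An affine minorant of $H$ is then within $\eps$ of $H$ only on an interval of length $O(\sqrt\eps)$. So $N_H(\eps)\ge c\,\eps^{-1/2}$ for some $c>0$, and Theorem \ref{thm-disc} applies.

If $K$ is semialgebraic, so is $h$. By cell decomposition \cite[Chapter 7]{vdd}, there are finitely many connected open sets, with dense union, on each of which $h$ is $C^2$. Suppose that the Hessian vanishes on all of them. Then $\nabla h$ takes only finitely many values $x_1,\dots,x_q\in\Omega$ there. Since $h(y)=(y,\nabla h(y))$, density gives $h=\max_i(\cdot,x_i)$, and $\Omega$ is a polytope. Hence the previous paragraph applies to every semialgebraic cone that is not polyhedral.

Finally, let $\Omega$ have a $C^2$ boundary. At a point of $\Omega$ farthest from $u$, all principal curvatures are positive. Near this point the Gauss map is a $C^1$ diffeomorphism, whose inverse is given by $\nabla h$. So $h$ is $C^2$ near the corresponding normal, with a nonzero Hessian.
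\end{proof}

Thus $C^1$ cannot be replaced by $C^2$ in Corollary \ref{cor-smooth}. We end with a family in which the transition can be located exactly. For $\alpha>0$, let $K_\alpha\subset\re^3$ be the closed convex cone generated by the vectors
\[
x(s_j),\qquad\text{where }x(s)=(1,s,s^2),\quad s_j=\exp(-j^\alpha),\quad j\ge1.
\]
Its base is an infinite polygon inscribed in a parabola. Its face lattice does not depend on $\alpha$.

\begin{theorem}\label{thm-family}
$K_\alpha$ is a cone of continuity if and only if $\alpha>1$. Moreover, for every integer $m\ge\alpha$, the Cartesian power $K_\alpha^m\subset\re^{3m}$ is not a cone of continuity.
\end{theorem}

\begin{proof}
The polygon with vertices $x(0),x(s_1),\dots,x(s_J)$ is within $O(s_J)$ of the base of $K_\alpha$. Hence $N(e^{-L})=O(L^{1/\alpha})$, and Theorem \ref{thm-cont} applies when $\alpha>1$. It remains to prove the second assertion, which for $m=1$ covers the case $\alpha\le1$.

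We work in $K=K_\alpha^m$. The vector $w(s)=(s^2,-2s,1)$ satisfies $(w(s),x(s'))=(s-s')^2$. For a multi-index $I=(i_1,\dots,i_m)$ of positive integers, let $x_I\in\Omega$ and $w_I\in\Omega^*$ be the appropriate positive multiples of
\[
(x(s_{i_1}),\dots,x(s_{i_m}))\qquad\text{and}\qquad(w(s_{i_1}),\dots,w(s_{i_m})).
\]
The normalizing factors are bounded above and below, and $(w_I,x_I)=0$. From $(i+1)^\alpha-i^\alpha\ge\alpha/(i+1)$ we get $s_i-s_{i+1}\ge s_i/(Ci)$. So $|s_i-s_j|\ge\exp(-Ci^\alpha)$ for all $j\ne i$, and therefore
\[
(w_J,x_I)\ge\exp\bigl(-C(\max I)^\alpha\bigr)\qquad\text{for }J\ne I.
\]

List the multi-indices as $I_0,I_1,\dots$ in nondecreasing order of their largest entry. Then $\max I_h\le\lceil(h+1)^{1/m}\rceil$. Write $y_h=x_{I_h}$ and $w_h=w_{I_h}$. Since $\alpha\le m$, there is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq-sep}
(w_h,y_h)=0,\qquad(w_{h'},y_h)\ge\gamma^{h+1}\quad\text{for }h'\ne h.
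\end{equation}
Let $[f_*,y_*]$ be the limit of a subsequence of $[w_h,y_h]$. Then $(f_*,y_*)=0$, and $(f_*,y_h)\ge\gamma^{h+1}$ for all $h$. We apply Lemma \ref{lem-chain} with $x_0=y_0$, taking for $R$ the closure of $\{[w_h,y_{h+1}]:h\ge0\}$.

By (\ref{eq-sep}), every $[f,x]\in R$ other than $[w_h,y_{h+1}]$ satisfies $(f,y_h)\ge\gamma^{h+1}$. By induction, a chain of length $t$ in $R$ with defect less than $\gamma^{t+1}$ can only be
\[
[w_0,y_1],\ \dots,\ [w_{t-1},y_t].
\]
But the defect of this chain is $(f_*,y_t)\ge\gamma^{t+1}$. This proves (i). For $t\ge1$, replacing $y_t$ by $y_*$ in the last pair gives a chain of defect zero. Since $y_t\to y_*$ along a subsequence, (ii) holds as well.
\end{proof}

In particular, $K_2$ is a cone of continuity and $K_2\times K_2$ is not. The theorem also shows how far Theorem \ref{thm-cont} can be improved. The cone $K_1$ has $N(e^{-L})=O(L)$, so in dimension three the denominator in (\ref{eq-hyp}) cannot be dropped. The cone $K_m^m$ has dimension $n=3m$, and approximating each factor separately gives $N(e^{-L})=O(L^{3/n})$. Hence, when $n$ is a multiple of three, the exponent $\nu$ in (\ref{eq-hyp}) cannot be replaced by any number smaller than $n/3$.

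\end{document}
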